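\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}

\title{A Short Proof of Stability of the Linear Filter for Observable Noise Free Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reddy, Apte and Vadlamani proved that, for a uniformly completely observable linear system with no system noise, the Kalman-Bucy filter almost surely forgets its initial mean and its positive definite initial covariance. They also proved that it merges with the optimal filter when the initial state is the sum of a non-degenerate Gaussian vector and an independent square integrable vector. We give a short proof of these results. One matrix inequality shows that the closed-loop transition matrix tends to zero and is square integrable. The difference between the Kalman-Bucy mean and the optimal mean is then this matrix applied to the conditional expectation of a fixed random vector. The convergence proofs need only continuous coefficients, the lower observability bound, and a first moment of the non-Gaussian part.
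\end{abstract}

\keywords{Kalman-Bucy filter; Noise free dynamics; Filter stability; Observability}

\maketitle

\section{Introduction}\label{S1}

The Kalman-Bucy filter \cite{KB} computes the conditional law of a linear signal from linear noisy observations, provided the initial state is Gaussian with known mean and covariance. Such knowledge is seldom available, so one asks whether a wrongly initialised filter approaches the optimal one in the long run. The classical answers \cite{KB,OP} assume that the system is controllable, or at least stabilizable, through the system noise.

These hypotheses may fail when the signal is deterministic. Anderson \cite{And} obtained asymptotic stability of the filter dynamics under a relaxed controllability condition, and Ni and Zhang \cite{NZ} showed that uniform complete observability suffices when there is no system noise. Under this condition, and for positive definite initial covariances, Reddy, Apte and Vadlamani \cite{RAV} proved three results:
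\begin{itemize}
\item[(a)] the closed-loop transition matrix $\Psi_t$ of the filter tends to zero and is square integrable \cite[Theorem 3.4]{RAV};
\item[(b)] for a Gaussian initial state, the difference between the correct and an incorrect filter mean tends to zero almost surely \cite[Theorem 3.6]{RAV};
\item[(c)] if an independent square integrable vector is added to the Gaussian initial state, the optimal filter still merges almost surely with the Kalman-Bucy filter, both in its mean and weakly \cite[Theorem 4.1]{RAV}.
\end{itemize}
Their proof of (a) combines a Lyapunov function with two imported results: boundedness of the Riccati solution \cite{NZ}, and invariance of uniform observability under bounded output injection \cite[Lemma 2.5.2]{SB}. For (b) they estimate a stochastic integral against the innovations. For (c), following \cite{Mak,OP}, they change measure and solve an enlarged filtering problem with correlated noises.

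The purpose of this paper is to prove (a), (b) and (c) without any of these steps. For (a), we bound $\Psi_t^T\Psi_t$ by an increment of a decreasing family of positive matrices. For (b) and (c), we show that
\[
 (\text{Kalman-Bucy mean})-(\text{optimal mean})=\Psi_t\,\E[\zeta\mid\text{observations up to time }t],
\]
where $\zeta$ is an explicit integrable vector that does not depend on $t$. The conditional expectation is almost surely bounded in $t$, so the difference tends to zero. Beyond elementary calculus and conditioning, we use only the Kalman-Bucy theorem and Doob's maximal inequality. The small noise limit, which is also studied in \cite{RAV}, is a separate question and is not treated here.

Several ingredients are old. The solution of the Riccati equation in information form is classical, and appears in \cite{RAV} and, in discrete time, in \cite{Boc}. Telescoping the inverse of the information matrix is a familiar device in least squares theory (see, for example, \cite{LW}), and so is viewing the estimate as a martingale \cite{Ste}. Van Handel \cite{vH} derived merging of filters from martingale convergence for time-homogeneous observable models. Recently, Rawlings, Quah and M\"uller \cite{RQM} used a monotone bounded least squares cost to study the nominal stability of the filter for discrete time, time-invariant systems, and Nguyen and Park \cite{NP} obtained rates for non-Gaussian initial laws when the coefficients are constant and the system noise is non-degenerate. Our contribution is the reduction of (a)--(c) to the inequality \eqref{key} and the identity \eqref{identity} below.

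Section \ref{S2} fixes the model and the assumptions. Section \ref{S3} deals with Gaussian initial conditions and proves (a) and (b). Section \ref{S4} deduces (c).

\section{Problem Setup}\label{S2}

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, consider a signal $x_t\in\R^d$ and an observation $y_t\in\R^n$ given by
\begin{equation}\label{model}
 x_t=x_0+\int_0^tA_sx_s\,ds,\qquad
 y_t=\int_0^tC_sx_s\,ds+\int_0^tR_s^{1/2}\,dW_s,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$ independent of $x_0$. Let $\Y_t:=\sigma(y_s:s\le t)$, and let $\pi_t$ be the conditional law of $x_t$ given $\Y_t$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and we order symmetric matrices as quadratic forms. Let $\Phi_t$ solve $\dot\Phi_t=A_t\Phi_t$, $\Phi_0=I$, and put
\[
 H_t:=C_t^TR_t^{-1}C_t,\qquad G_t:=\int_0^t\Phi_s^TH_s\Phi_s\,ds .
\]

For $m\in\R^d$ and $P>0$, the Kalman-Bucy equations and the closed-loop transition matrix are
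\begin{align}
 dX^{m,P}_t&=A_tX^{m,P}_t\,dt+P^P_tC_t^TR_t^{-1}\big(dy_t-C_tX^{m,P}_t\,dt\big), & X^{m,P}_0&=m,\label{mean}\\
 \dot P^P_t&=A_tP^P_t+P^P_tA_t^T-P^P_tH_tP^P_t, & P^P_0&=P,\label{DRE}\\
 \dot\Psi^P_t&=\big(A_t-P^P_tH_t\big)\Psi^P_t, & \Psi^P_0&=I.\label{loop}
\end{align}
The following two assumptions are in force throughout.

\begin{asu}\label{cont}
$A_t$, $C_t$ and $R_t$ are deterministic and continuous in $t$, and $R_t>0$.
\end{asu}

\begin{defn}
The pair $[A_t,C_t]$ is \emph{uniformly completely observable} if, for some $\tau,\rho,\rho'>0$ and all $t\ge\tau$, we have $\rho I\le\Phi_t^{-T}(G_t-G_{t-\tau})\Phi_t^{-1}\le\rho' I$.
\end{defn}

We need only the lower bound.

\begin{asu}\label{uco}
There are $\tau,\rho>0$ such that $G_t-G_{t-\tau}\ge\rho\,\Phi_t^T\Phi_t$ for all $t\ge\tau$.
\end{asu}

Both assumptions follow from those of \cite{RAV}, where $A_t$, $C_t$, $R_t$ and $R_t^{-1}$ are in addition bounded.

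We use two standard facts. The Kalman-Bucy theorem (\cite{KB}, \cite[Theorem 9.4]{Xio}) states that
\begin{equation}\label{KB}
 x_0\sim\N(m_0,P_0)\quad\Longrightarrow\quad\pi_t=\N\big(X^{m_0,P_0}_t,P^{P_0}_t\big).
\end{equation}
For an integrable random vector $\zeta$, Doob's maximal inequality gives
\begin{equation}\label{Doob}
 \zeta^*:=\sup_{t\in\mathbb Q,\ t\ge0}\E\big[\|\zeta\|\,\big|\,\Y_t\big]<\infty\quad\text{a.s.},
\end{equation}
since $\mathbb P(\zeta^*>\lambda)\le\E\|\zeta\|/\lambda$ for $\lambda>0$. As usual, $\E[x_t|\Y_t]$ and $\pi_t$ are taken right continuous in $t$, the latter in the weak topology. It therefore suffices to prove the pathwise bounds below at rational times.

\section{Stability of the filter for Gaussian initial conditions}\label{S3}

By \eqref{KB}, the filter is here determined by its covariance and its mean. We treat them in this order.

\subsection{The Riccati equation and the closed-loop system}

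For $P>0$, set
\[
 K_t=K^P_t:=\big(P^{-1}+G_t\big)^{-1}.
\]
Since $G_t$ is nondecreasing and $G_0=0$, we have $0<K_t\le K_s\le P$ for $s\le t$. In particular, $K_t$ converges as $t\to\infty$.

\begin{lem}\label{explicit}
For $P>0$, we have $P^P_t=\Phi_tK_t\Phi_t^T$ and $\Psi^P_t=\Phi_tK_tP^{-1}$.
\end{lem}

\begin{proof}
Let $\Sigma_t:=\Phi_tK_t\Phi_t^T$. From $\dot K_t=-K_t\Phi_t^TH_t\Phi_tK_t$ we get
\[
 \frac{d}{dt}(\Phi_tK_t)=(A_t-\Sigma_tH_t)\,\Phi_tK_t .
\]
Hence $\Sigma_t=(\Phi_tK_t)\Phi_t^T$ solves \eqref{DRE}, and then $\Phi_tK_tP^{-1}$ solves \eqref{loop}.
\end{proof}

\begin{thm}\label{mainth}
Under Assumptions \ref{cont} and \ref{uco}, for all $P,\bar P>0$ we have $\Psi^P_t\to0$ and $P^P_t-P^{\bar P}_t\to0$ as $t\to\infty$. Moreover, $\Psi^P$ is square integrable on $[0,\infty)$, and
\begin{equation}\label{L2}
 \int_\tau^\infty\big(\Psi^P_t\big)^T\Psi^P_t\,dt\le\frac{\tau}{\rho}\,P^{-1}.
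\end{equation}
\end{thm}

\begin{proof}
Let $t\ge\tau$, $s:=t-\tau$ and $D:=K_s-K_t$. By Assumption \ref{uco}, and because $G_t-G_s=K_t^{-1}-K_s^{-1}$,
\[
 \rho\,K_t\Phi_t^T\Phi_tK_t\le K_t\big(K_t^{-1}-K_s^{-1}\big)K_t=D-DK_s^{-1}D\le D .
\]
By Lemma \ref{explicit}, this reads
\begin{equation}\label{key}
 \rho\,\big(\Psi^P_t\big)^T\Psi^P_t\le P^{-1}\big(K_{t-\tau}-K_t\big)P^{-1}.
\end{equation}
As $K_t$ converges, $\Psi^P_t\to0$. The integral of the right side telescopes:
\[
 \int_\tau^T(K_{t-\tau}-K_t)\,dt=\int_0^\tau K_t\,dt-\int_{T-\tau}^TK_t\,dt\le\tau P .
\]
This proves \eqref{L2}, and $\Psi^P$ is continuous on $[0,\tau]$. Finally, $K^P_t-K^{\bar P}_t=K^P_t(\bar P^{-1}-P^{-1})K^{\bar P}_t$, so
\[
 P^P_t-P^{\bar P}_t=\Psi^P_t\,(P-\bar P)\,\big(\Psi^{\bar P}_t\big)^T\longrightarrow0.\qedhere
\]
\end{proof}

In \cite{RAV}, the integral bound is expressed through observability constants $\tilde\tau,\rho_3$ of the closed-loop system. The next corollary recovers that form. It is not needed later.

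\begin{cor}\label{const}
Let $P>0$ and write $\Psi=\Psi^P$. If $A_t$ and $H_t$ are bounded, there are $\tilde\tau,\rho_3>0$ such that
\begin{equation}\label{closed}
 \rho_3\,\Psi_t^T\Psi_t\le\int_t^{t+\tilde\tau}\Psi_s^TH_s\Psi_s\,ds\qquad\text{for all }t\ge0 .
\end{equation}
Any such constants satisfy $\int_0^\infty\Psi_t^T\Psi_t\,dt<\tilde\tau P^{-1}/\rho_3$.
\end{cor}

\begin{proof}
Since $\Psi_s^TH_s\Psi_s=-P^{-1}\dot K_sP^{-1}$, the right side of \eqref{closed} equals $P^{-1}(K_t-K_{t+\tilde\tau})P^{-1}$. For $t\ge\tau$ we have $K_t^{-1}\ge\rho\,\Phi_t^T\Phi_t$, that is, $P^P_t\le\rho^{-1}I$. Thus $b:=\sup_t\|A_t-P^P_tH_t\|$ is finite, and $\Psi_{t+\tau}^T\Psi_{t+\tau}\ge e^{-2b\tau}\Psi_t^T\Psi_t$. Now \eqref{key} at time $t+\tau$ gives \eqref{closed} with $\tilde\tau=\tau$ and $\rho_3=\rho e^{-2b\tau}$.

For any constants as in \eqref{closed}, telescoping gives
\[
 \rho_3\int_0^\infty\Psi_t^T\Psi_t\,dt\le P^{-1}\Big(\int_0^{\tilde\tau}K_t\,dt\Big)P^{-1}<\tilde\tau P^{-1}.
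\]
The last inequality is strict because $K_t\le P$ is continuous and \eqref{closed} at $t=0$ forces $K_{\tilde\tau}<P$.
\end{proof}

\begin{remark}
Inequality \eqref{key} says that the closed-loop system satisfies Assumption \ref{uco} with the same $\tau$ and $\rho$. This is why no lemma on output injection is needed.

Condition \eqref{closed} is the property of $\tilde\tau,\rho_3$ that is used in \cite[(13)]{RAV}. In \cite[(9)]{RAV} the Gramian is instead normalised at the right end of its window. The constants constructed above serve for both normalisations, but the bound can fail for constants that satisfy only the right-end one. For example, $A=C=R=1$ and $P=2$ give $\Psi_t=e^{-t}$. The right-end normalisation then allows $\rho_3=(e^{2\tilde\tau}-1)/2$, for which $\tilde\tau P^{-1}/\rho_3<1/2=\int_0^\infty\Psi_t^2\,dt$.
\end{remark}

\subsection{Almost sure convergence of the filter mean}

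The errors of all Kalman-Bucy filters are driven by one Gaussian process,
\[
 M_t:=\int_0^t\Phi_s^TC_s^TR_s^{-1/2}\,dW_s .
\]

\begin{lem}\label{error}
For any law of $x_0$, any $m\in\R^d$ and any $P>0$,
\begin{equation}\label{err}
 X^{m,P}_t-x_t=\Psi^P_t\,\big(m-x_0+PM_t\big).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{model} and \eqref{mean}, the error $e_t:=X^{m,P}_t-x_t$ satisfies
\[
 de_t=(A_t-P^P_tH_t)e_t\,dt+P^P_tC_t^TR_t^{-1/2}\,dW_t .
\]
Apply variation of constants, noting that $(\Psi^P_s)^{-1}P^P_s=P\Phi_s^T$ by Lemma \ref{explicit}.
\end{proof}

We now condition \eqref{err} twice, once for the correct filter and once for the incorrect one, and eliminate $M_t$.

\begin{thm}\label{gauss}
Let Assumptions \ref{cont} and \ref{uco} hold, and let $x_0\sim\N(m_0,P_0)$ with $P_0>0$. For $\bar m\in\R^d$ and $\bar P>0$, put $\zeta:=\bar m-x_0+\bar PP_0^{-1}(x_0-m_0)$. Then
\begin{equation}\label{identity}
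 X^{\bar m,\bar P}_t-X^{m_0,P_0}_t=\Psi^{\bar P}_t\,\E[\zeta\,|\,\Y_t],
\end{equation}
and $X^{\bar m,\bar P}_t-X^{m_0,P_0}_t\to0$ almost surely as $t\to\infty$.
\end{thm}

\begin{proof}
For $(m,P)=(m_0,P_0)$, the left side of \eqref{err} has conditional mean zero given $\Y_t$, by \eqref{KB}. As $\Psi^{P_0}_t$ is invertible,
\[
 \E[M_t\,|\,\Y_t]=P_0^{-1}\,\E[x_0-m_0\,|\,\Y_t].
\]
Conditioning \eqref{err} for $(m,P)=(\bar m,\bar P)$ on $\Y_t$ and substituting this gives \eqref{identity}. Hence, almost surely, $\|X^{\bar m,\bar P}_t-X^{m_0,P_0}_t\|\le\zeta^*\|\Psi^{\bar P}_t\|$ for all $t$. The right side tends to zero by \eqref{Doob} and Theorem \ref{mainth}.
\end{proof}

\begin{remark}
Theorems 3.4 and 3.6 of \cite{RAV} speak of non-negative definite matrices, but they are subject to that paper's standing requirement that initial covariances be invertible. The requirement cannot be dropped. If $A=0$, $C=R=1$, $P_0>0$ and $\bar P=0$, then $\Psi^{\bar P}_t=1$ and $X^{\bar m,\bar P}_t=\bar m$, whereas $X^{m_0,P_0}_t\to x_0$. If $A=C=R=1$, $P_0=0$ and $\bar P=2$, then $X^{m_0,P_0}_t=x_t$, and by \eqref{err} the difference of the two means is Gaussian with variance tending to $2$.
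\end{remark}

\section{Stability for non-Gaussian initial conditions}\label{S4}

We now add an independent vector to the Gaussian initial state. Given that vector the problem is Gaussian again, so \eqref{identity} applies to it.

\begin{thm}\label{nongauss}
Let Assumptions \ref{cont} and \ref{uco} hold. Let $x_0=v_0+\bar x_0$, where $\E\|v_0\|<\infty$ and $\bar x_0$ is a non-degenerate Gaussian vector independent of $v_0$. Let $\bar m\in\R^d$, $\bar P>0$ and $\bar\pi_t:=\N(X^{\bar m,\bar P}_t,P^{\bar P}_t)$. Then, almost surely,
\begin{equation}\label{1s}
 \E[x_t\,|\,\Y_t]-X^{\bar m,\bar P}_t\xrightarrow{t\to\infty}0
\end{equation}
and, simultaneously for all bounded uniformly continuous $g:\R^d\to\R$,
\begin{equation}\label{2s}
 \pi_t(g)-\bar\pi_t(g)\xrightarrow{t\to\infty}0 .
\end{equation}
\end{thm}

\begin{proof}
Moving the mean of $\bar x_0$ into $v_0$, we may assume $\bar x_0\sim\N(0,P_0)$ with $P_0>0$. The assertions involve only the joint law of $x_0$ and $W$, so we may take $v_0$, $\bar x_0$ and $W$ independent. Put
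\[
 \G_t:=\Y_t\vee\sigma(v_0),\qquad
 \bar X_t:=X^{\bar m,\bar P}_t,\qquad
 \tilde X_t:=X^{v_0,P_0}_t,\qquad
 \zeta:=\bar m-x_0+\bar PP_0^{-1}\bar x_0 .
\]
Conditionally on $v_0$, we are in the setting of Theorem \ref{gauss} with $m_0=v_0$. By \eqref{KB}, the law of $x_t$ given $\G_t$ is $\N(\tilde X_t,P^{P_0}_t)$, and by \eqref{identity},
\begin{equation}\label{cond}
 \bar X_t-\tilde X_t=\Psi^{\bar P}_t\,\E[\zeta\,|\,\G_t].
\end{equation}
Conditioning on $\Y_t$ gives
\begin{equation}\label{identity2}
 \bar X_t-\E[x_t\,|\,\Y_t]=\Psi^{\bar P}_t\,\E[\zeta\,|\,\Y_t].
\end{equation}
Since $\zeta$ is integrable, \eqref{1s} follows from \eqref{Doob} and Theorem \ref{mainth}.

For \eqref{2s}, we use the standard inequality $\|U-V\|^2\le\|U^2-V^2\|$ for symmetric $U,V\ge0$. To check it, let $u$ be a unit eigenvector of $U-V$ with eigenvalue $\lambda$; then $|u^T(U^2-V^2)u|=|\lambda|\,u^T(U+V)u\ge\lambda^2$. Realise $\N(a,U^2)$ and $\N(a',V^2)$ as the laws of $a+UZ$ and $a'+VZ$, with one standard Gaussian vector $Z$. For every $1$-Lipschitz $g$ we obtain
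\[
 \big|\N(a,U^2)(g)-\N(a',V^2)(g)\big|\le\|a-a'\|+\big(d\,\|U^2-V^2\|\big)^{1/2}.
\]
Now $\pi_t$ is the mixture of the laws $\N(\tilde X_t,P^{P_0}_t)$ over the conditional law of $v_0$ given $\Y_t$, and \eqref{cond} gives $\E[\|\bar X_t-\tilde X_t\|\,|\,\Y_t]\le\zeta^*\|\Psi^{\bar P}_t\|$ at rational times. Therefore, almost surely, for all $t$ and all bounded $1$-Lipschitz $g$,
\begin{equation}\label{W1}
 |\pi_t(g)-\bar\pi_t(g)|\le\zeta^*\big\|\Psi^{\bar P}_t\big\|+\big(d\,\big\|P^{P_0}_t-P^{\bar P}_t\big\|\big)^{1/2}.
\end{equation}
The right side tends to zero by Theorem \ref{mainth}. Every bounded uniformly continuous function on $\R^d$ is a uniform limit of bounded Lipschitz functions, so \eqref{2s} follows.
\end{proof}

\begin{remark}
Under the same hypotheses the proof gives a little more. The bound \eqref{W1} is uniform in $g$, so the Wasserstein distance of order one between $\pi_t$ and $\bar\pi_t$ tends to zero almost surely. By \eqref{identity2}, the difference of the means is almost surely $O(\|\Psi^{\bar P}_t\|)$, and hence square integrable in time. It also tends to zero in $L^p(\mathbb P)$ whenever $p\ge1$ and $\E\|v_0\|^p<\infty$.
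\end{remark}

\begin{thebibliography}{99}

\bibitem{And} B.~D.~O. Anderson, \emph{Stability properties of Kalman-Bucy filters}, J. Franklin Inst., 291 (1971), pp.~137--144.

\bibitem{Boc} M.~Bocquet, K.~S. Gurumoorthy, A.~Apte, A.~Carrassi, C.~Grudzien, and C.~K.~R.~T. Jones, \emph{Degenerate Kalman filter error covariances and their convergence onto the unstable subspace}, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp.~304--333.

\bibitem{KB} R.~E. Kalman and R.~S. Bucy, \emph{New results in linear filtering and prediction theory}, Trans. ASME J. Basic Engrg., 83 (1961), pp.~95--108.

\bibitem{LW} T.~L. Lai and C.~Z. Wei, \emph{Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems}, Ann. Statist., 10 (1982), pp.~154--166.

\bibitem{Mak} A.~M. Makowski, \emph{Filtering formulae for partially observed linear systems with non-Gaussian initial conditions}, Stochastics, 16 (1986), pp.~1--24.

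\bibitem{NP} M.~V.~H. Nguyen and S.~Park, \emph{A PDE approach to quantitative asymptotic stability of the optimal filter in the linear detectable setting}, arXiv:2610.02850 (2026).

\bibitem{NZ} B.~Ni and Q.~Zhang, \emph{Stability of the Kalman filter for continuous time output error systems}, Systems Control Lett., 94 (2016), pp.~172--180.

\bibitem{OP} D.~Ocone and E.~Pardoux, \emph{Asymptotic stability of the optimal filter with respect to its initial condition}, SIAM J. Control Optim., 34 (1996), pp.~226--243.

\bibitem{RQM} J.~B. Rawlings, T.~Quah, and M.~A. M\"uller, \emph{On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective}, arXiv:2609.18925 (2026).

\bibitem{RAV} A.~S. Reddy, A.~Apte, and S.~Vadlamani, \emph{Asymptotic properties of linear filter for noise free dynamical system}, arXiv:1901.00307 (2019). Theorem and equation numbers refer to this preprint.

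\bibitem{SB} S.~Sastry and M.~Bodson, \emph{Adaptive Control: Stability, Convergence and Robustness}, Dover, 2011.

\bibitem{Ste} J.~Sternby, \emph{On consistency for the method of least squares using martingale theory}, IEEE Trans. Automat. Control, 22 (1977), pp.~346--352.

\bibitem{vH} R.~van Handel, \emph{Uniform observability of hidden Markov models and filter stability for unstable signals}, Ann. Appl. Probab., 19 (2009), pp.~1172--1199.

\bibitem{Xio} J.~Xiong, \emph{An Introduction to Stochastic Filtering Theory}, Oxford University Press, 2008.

\end{thebibliography}

\end{document}
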